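# Beyond Attribution Maps: The Optimal Price of Logit-Only Data-Free Distillation via Pool Quilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatial Semantic Distillation (SSD) trains a student on the teacher's attribution maps as well as its logits. On a fixed synthetic pool, patch-level supervision can improve the synthetic-to-real shift factor by an unbounded ratio. A data-free learner, however, may build new images from its pool. We ask how much of the advantage then survives, and we determine its worst-case order for average-pooling networks. With an $r\times r$ receptive field, logits on a *quilted* pool attain the patch-level shift factor up to $O(r^3)$, whatever the image size, network width or real distribution. They also control the attribution maps, up to a local divergence that no prediction can detect. No rule for choosing the images has a smaller order. Augmentations that combine a fixed number of independent pool images, including Mixup and CutMix, pay $\Omega(r^4)$, and four crops attain that order. In any fixed dimension the two prices are $\Theta(A^2/b)$ and $\Theta(A^2)$, where $A$ is the volume of the receptive field and $b$ is its longest side.

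## 1. Introduction

Data-free knowledge distillation (DFKD) trains a student on images synthesized from a teacher. The student is then tested on real images, so it matters how much each form of supervision says about images outside the pool.

He et al. [1] split an attribution map into a "What" component, which pooling retains, and a "Where" component, which pooling removes. Their SSD loss transfers the latter. They measure transfer by a shift factor, $\kappa_{\rm pool}$ for logits and $\kappa_{\rm patch}$ for maps, and construct a pool with $\kappa_{\rm pool}=\infty$ and $\kappa_{\rm patch}=1$ [1, Thms. B.5–B.6].

This separation keeps the pool fixed. If every feature reads a single patch, filling an image with copies of that patch removes the separation entirely. Convolutional features, however, read overlapping windows. An image cannot in general be filled with copies of one window, and every seam creates new windows with unknown responses. This raises the question: *how much of the "Where" can be recovered from the "What" by rearranging the pool?*

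Counting suggests a loss of $r^2$, since a window overlaps about $r^2$ others. Isolating one window on a blank background loses $r^4$. We show that the answer is $r^3$.

The paper makes three contributions.

- We introduce pool quilting, which stitches together windows whose overlaps agree, and prove that its price is $O(r^3)$.
- We prove a matching lower bound for all rules. Its version for attribution maps holds even when the generator knows both networks.
- We show that the optimal price of fixed augmentations is $\Theta(r^4)$, and we prove both laws in every dimension.

## 2. Related Work

### 2.1. Spatial Supervision and Pooled Responses

Class activation maps [2] serve as distillation targets in [1, 3]. Ojha et al. [4] study empirically whether distillation transfers localization. Srinivas and Fleuret [5] relate Jacobian matching to distillation with input noise, an earlier case of trading richer targets for altered inputs. Setpal and Liu [6] remove the ambiguity in attribution maps caused by Softmax. The ambiguity considered here is spatial and persists when all logits are known.

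Karjauv [7] views an average-pooling classifier as a multi-instance learner and notes that overlapping receptive fields make the instances dependent. For independent instances, Singh et al. [8] bound instance loss by bag loss with a factor linear in the bag size, and show that this factor is necessary. Our instances overlap and our bags are designed. The bag size then disappears from the bound, and the shape of the window takes its place.

### 2.2. Local Functions on Lattices

A local function whose periodic sums vanish is a divergence. Statements of this kind are classical [9, 10], as is the inclusion–exclusion we use to prove one [11, 12]. Our strips are the Markov extension of a window law. Goldstein et al. [13] describe this extension and its failure in two dimensions, and texture synthesis uses the same idea [14]. Lemma A.2 adapts the averaged martingale approximation of Wu and Woodroofe [15]. Our hard pool is inspired by shotgun assembly [16]: its informative windows are unique, while their overlaps repeat.

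We claim none of these tools as new. To our knowledge, the quantitative comparison and both lower bounds are new.

## 3. Revisiting the Shift Factors

### 3.1. The Role of the Receptive Field

An image assigns a symbol of a finite alphabet $\Sigma$ to each of the $N$ sites of a $d$-dimensional torus. A site may be a pixel or a patch. We fix any symbol $0$ and call it *blank*.

The receptive field is the box $R=\prod_i\{0,\dots,a_i-1\}$ with $a_1\le\dots\le a_d=b$. Put
$$A=\prod_i a_i,\qquad \Lambda=3^dA .$$
We assume that side $i$ of the torus is a multiple of $3a_i$.

Let $w_v(x)\in\Sigma^R$ be the window of $x$ on $v+R$. A *local map* is any function $g:\Sigma^R\to\mathbb R^C$. Its attribution map is $v\mapsto g(w_v(x))$, and its logits are
$$F_g(x)=\frac1N\sum_v g(w_v(x)).$$
This covers circularly padded convolutional networks with global average pooling and a linear head. Biases are absorbed into $g$.

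A pool is a law $Q$ on images. Let $q$ be the law of a window at a uniform position in an image drawn from $Q$, and write $\|g\|_Q^2=\mathbb E_{w\sim q}\|g(w)\|^2$. For a linear space $V$ of scalar local maps and a real distribution $P$, define
$$\kappa^V_{\rm pool}(P,Q)=\sup_{g\in V}\frac{\mathbb E_PF_g^2}{\mathbb E_QF_g^2},\qquad 
\kappa^V_{\rm patch}(P,Q)=\sup_{g\in V}\frac{\mathbb E_PF_g^2}{\|g\|_Q^2},$$
where $0/0=0$ and $t/0=\infty$ for $t>0$. When $V$ is spanned by the student's features, these are the factors of [1]. We omit $V$ when it contains all scalar local maps.

A *rule* assigns to every pool $Q$ a law $Q'$ on images of the same size. Its **price** is the least $\rho$ such that
$$\kappa_{\rm pool}(P,Q')\le\rho\,\kappa_{\rm patch}(P,Q)\qquad\text{for all }P,Q.$$

A *fixed augmentation of order $j$* is a randomized map $\mathcal A$ from $j$ images to one image, chosen before the pool. It defines a rule by taking $\mathcal A(Q)$ to be its output law on $j$ independent draws from $Q$. Cropping has order one. Mixup and CutMix have order two.

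### 3.2. What Can Logits Determine?

Call $g$ a *local divergence* if
$$g(w)=\sum_{i=1}^d\big[H_i(w\text{ without its first }i\text{-face})-H_i(w\text{ without its last }i\text{-face})\big]$$
for some functions $H_i$. Here an $i$-face is a slice perpendicular to direction $i$. Such a map moves evidence between neighboring positions, and $F_g=0$ by telescoping. Lemma A.1 shows that these are the only maps with $F_g=0$. Logits can therefore determine attribution maps only up to a local divergence.

This freedom affects $\kappa_{\rm patch}$. Let $V$ be spanned by $1+\lambda\varphi$, where $\varphi$ is a local divergence with $\|\varphi\|_Q>0$. Then $\kappa^V_{\rm pool}=1$ on every pool, whereas
$$\kappa^V_{\rm patch}=(1+\lambda^2\|\varphi\|_Q^2)^{-1}$$
is arbitrarily small. A comparison for general $V$ must therefore allow the features to change by a divergence.

## 4. Pool Quilting

### 4.1. Tiling

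Let $y$ be a pattern on a box with sides at most $2a_i-1$. The image $\operatorname{Tile}(y)$ repeats $y$ on a blank background with period $3a_i$ in direction $i$. It has one copy per $\Lambda$ sites, and no window meets two copies.

### 4.2. Stitching

Let $w^-$ and $w^+$ be the window $w$ without its last and its first $d$-face, respectively. Under $q$ they have the same law, because the position is uniform on a torus.

Fix $1\le\ell\le b$. Draw $W_1\sim q$, and draw each $W_{t+1}$ from $q$ conditioned on $W_{t+1}^-=W_t^+$. The windows $W_1,\dots,W_\ell$ all have law $q$ and glue into a strip $Y$ of length $b-1+\ell$. Consecutive windows may come from different pool images.

### 4.3. Cropping

For $I\subseteq\{1,\dots,d\}$, form $Y^I$ by blanking the last $i$-face of $Y$ for each $i\in I\setminus\{d\}$, and the last $\ell$ slices in direction $d$ if $d\in I$.

The **quilted pool** $Q_\ell$ chooses uniformly among the blank image and the $2^d$ images $\operatorname{Tile}(Y^I)$. Building it requires neither network. The case $\ell=1$ is a fixed augmentation of order one, and for $d=2$ it uses four crops of one window.

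## 5. Main Results

**Table 1.** Optimal price over sufficiently large alphabets, up to factors depending only on $d$.

| Receptive field | Fixed augmentations | All rules |
|---|---|---|
| Sequence, length $r$ | $r^2$ | $r$ |
| Image, $r\times r$ | $r^4$ | $r^3$ |
| Video, $r\times r\times r$ | $r^6$ | $r^5$ |
| Any box with sides at least 3 | $A^2$ | $A^2/b$ |

**Theorem 5.1 (logits control maps).** *Let $\alpha_d=9^d(2^d+1)^2$. For every pool $Q$ and $1\le\ell\le b$, there is a linear operator $\Gamma_\ell$, acting on each output coordinate in the same way, such that every local map $g$ satisfies $F_{\Gamma_\ell g}=F_g$ and*
$$\|\Gamma_\ell g\|_Q^2\le\alpha_d\frac{A^2}{\ell}\,\mathbb E_{Q_\ell}\|F_g\|^2. \tag{1}$$
*Consequently, for all $V$ and $P$,*
$$\kappa^V_{\rm pool}(P,Q_\ell)\le\alpha_d\frac{A^2}{\ell}\,\kappa^{\Gamma_\ell V}_{\rm patch}(P,Q). \tag{2}$$
*In particular, $Q\mapsto Q_\ell$ has price at most $\alpha_dA^2/\ell$. The operator $\Gamma_1$ does not depend on $Q$.*

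To pass to the KL loss, let $\Pi$ center a logit vector, and let $\ell_{\rm KL}$ be the distillation loss at temperature $\tau$, scaled by $\tau^2$. Suppose that all centered teacher and student logits lie in $[-B_z,B_z]$, and put $p_{\min}=(1+(C-1)e^{2B_z/\tau})^{-1}$. Then [1, Sec. B.3]
$$\tfrac{p_{\min}}2\|\Pi(z^{\mathcal S}-z^{\mathcal T})\|^2\le\ell_{\rm KL}\le\tfrac14\|\Pi(z^{\mathcal S}-z^{\mathcal T})\|^2. \tag{3}$$

**Corollary 5.2 (logit-only spatial transfer).** *Let the teacher and student be any local maps satisfying this logit bound, and set*
$$\Delta=\frac{2\alpha_dA^2}{b\,p_{\min}}\,\mathbb E_{Q_b}\ell_{\rm KL}.$$
*Some local map $g'$ gives the student's class probabilities on every image and satisfies $\|g'-g^{\mathcal T}\|_Q^2\le\Delta$. If $\kappa_{\rm patch}(P,Q)<\infty$, then also $\mathbb E_P\ell_{\rm KL}\le\kappa_{\rm patch}(P,Q)\,\Delta/4$.*

**Theorem 5.3 (optimality).** *There is $\beta_d>0$, depending only on $d$, with the following property. Suppose that all $a_i\ge3$ and $|\Sigma|\ge2(j\Lambda)^{10}$. For every fixed augmentation $\mathcal A$ of order $j\ge1$, there is a pool $Q$ such that:*

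1. *For every law $Q'$, some $P$ has $\kappa_{\rm patch}(P,Q)\le2$ and $\kappa_{\rm pool}(P,Q')\ge\beta_dA^2/b$.*
2. *Some $P$ has $\kappa_{\rm patch}(P,Q)\le2$ and $\kappa_{\rm pool}(P,\mathcal A(Q))\ge\beta_dA^2$.*
3. *There is a vector-valued local map $g$ such that every local map $g'$ with $F_{g'}=F_g$ satisfies*
$$\|g'\|_Q^2\ge\beta_d\frac{A^2}{b}\max_x\|F_g(x)\|^2>0 .$$

In part 1, $Q'$ may contain arbitrary images. Part 3 shows that the order in (1) at $\ell=b$ cannot be improved even by a generator that finds the image of greatest teacher–student disagreement.

## 6. Conclusion

For networks with local features, the unbounded advantage of attribution maps on a fixed pool becomes bounded once the pool may be rearranged. For images, the remaining factor is $\Theta(r^3)$. Mixing a fixed number of independent images leaves $\Theta(r^4)$, and choosing pieces whose overlaps agree removes the extra factor $r$.

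## References

[1] X. He, T. Chu, Z. Cheng, Y. Su, Q. Xia, G. Lu, J. Wang, W. Li. Beyond Statistical Priors: Architecture-Agnostic Data-Free Knowledge Distillation via Unified Explicit Semantics. arXiv:2608.09287.

[2] B. Zhou et al. Learning deep features for discriminative localization. CVPR, 2016.

[3] Z. Guo et al. Class attention transfer based knowledge distillation. CVPR, 2023.

[4] U. Ojha et al. What knowledge gets distilled in knowledge distillation? arXiv:2205.16004.

[5] S. Srinivas, F. Fleuret. Knowledge transfer with Jacobian matching. ICML, 2018.

[6] J. Setpal, C. Liu. Improving context-shift robustness of convolutional networks via context-regularized cross-entropy. arXiv:2611.08157.

[7] A. Karjauv. Rethinking global average pooling: Your classifier is secretly a multi-instance learner. arXiv:2606.14555.

[8] S. Singh, N. Sharma, S. Havaldar, R. Saket, A. Raghuveer. Learning from label proportions and covariate-shifted instances. arXiv:2411.12334.

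[9] A. N. Livšic. Homology properties of Y-systems. Math. Notes, 1971.

[10] T. Hattori, S. Takesue. Additive conserved quantities in discrete-time lattice dynamical systems. Physica D, 1991.

[11] R. Kikuchi. A theory of cooperative phenomena. Phys. Rev., 1951.

[12] G. Grimmett. A theorem about random fields. Bull. London Math. Soc., 1973.

[13] S. Goldstein, T. Kuna, J. L. Lebowitz, E. R. Speer. Translation invariant extensions of finite volume measures. arXiv:1508.04448.

[14] A. Efros, W. Freeman. Image quilting for texture synthesis and transfer. SIGGRAPH, 2001.

[15] W. B. Wu, M. Woodroofe. Martingale approximations for sums of stationary processes. Ann. Probab., 2004.

[16] E. Mossel, N. Ross. Shotgun assembly of labeled graphs. IEEE Trans. Netw. Sci. Eng., 2019.

---

# Supplementary Material

## Overview

Sec. A proves Theorem 5.1 and Corollary 5.2. Sec. B proves Theorem 5.3. Sec. C discusses their scope.

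## A. Theoretical Analysis of Quilting

**Setup.** For $B\subseteq R$, let $w_B$ be $w$ with all sites outside $B$ blanked. Define the *atom*
$$\Phi_B(w)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}g(w_{B'}).$$
It depends only on the symbols in $B$. It vanishes if one of them is blank, because the terms then cancel in pairs. Möbius inversion gives $g=g(0)+\sum_{B\ne\emptyset}\Phi_B$.

Each nonempty $B$ has exactly one translate that lies in $R$ and meets the last face in every direction. We call it the *corner translate*. Define $\Gamma g$ by keeping $g(0)$ and evaluating each atom on its corner translate. Translating an atom does not change its average over the torus, so $F_{\Gamma g}=F_g$.

**Lemma A.1 (strip identity).** *Let $f=\Gamma g-g(0)$. Every strip $Y$ with consecutive windows $W_1,\dots,W_\ell$, where $\ell\le b$, satisfies*
$$\sum_{t=1}^\ell f(W_t)=\Lambda\sum_I(-1)^{|I|}F_g(\operatorname{Tile}(Y^I)). \tag{4}$$
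*Moreover, $F_g=0$ if and only if $g$ is a local divergence.*

*Proof.* A translated atom vanishes on $\operatorname{Tile}(y)$ unless it lies within one copy of $y$. Thus $\Lambda\,(F_g(\operatorname{Tile}(y))-g(0))$ is the sum of all translated atoms within $y$.

In the alternating sum over $I$, the constant cancels. A translated atom also cancels unless it meets each of the $d$ regions that can be blanked. The surviving translates meet the last $i$-face for all $i<d$ and end in one of the last $\ell$ slices. These are exactly the corner translates in $W_1,\dots,W_\ell$, which proves (4).

If $F_g=0$, the blank image gives $g(0)=0$, and (4) with $\ell=1$ gives $\Gamma g=0$. Each atom reaches its corner translate by unit steps within $R$, and each step changes the map by a local divergence. Hence $g=g-\Gamma g$ is a local divergence. The converse follows by telescoping. $\square$

**Lemma A.2 (gain from stitching).** *Let $W_1,\dots,W_\ell$ be the chain of Sec. 4.2. For every local map $f$ there is a function $H$, depending linearly on $f$, such that*
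$$\mathbb E_{w\sim q}\|f(w)+H(w^+)-H(w^-)\|^2\le\frac1\ell\,\mathbb E\Big\|\sum_{t=1}^\ell f(W_t)\Big\|^2 .$$
*For $\ell=1$, $H=0$.*

*Proof.* **Step 1: martingale differences.** Set $h_0=0$ and
$$h_k(o)=\mathbb E_{w\sim q}\big[f(w)+h_{k-1}(w^+)\mid w^-=o\big],$$
with $h_k(o)=0$ for overlaps $o$ of probability zero. Put $\xi_k(w)=f(w)+h_{k-1}(w^+)-h_k(w^-)$, so that $\mathbb E[\xi_k\mid w^-]=0$. Since $W_t^+=W_{t+1}^-$,
$$\sum_{t=1}^\ell f(W_t)=h_\ell(W_1^-)+\sum_{t=1}^\ell\xi_{\ell-t+1}(W_t).$$
The terms on the right are orthogonal by the Markov property, and each $W_t$ has law $q$. Therefore
$$\mathbb E\Big\|\sum_tf(W_t)\Big\|^2=\mathbb E_q\|h_\ell(w^-)\|^2+\sum_{k=1}^\ell\|\xi_k\|_Q^2. \tag{5}$$

**Step 2: averaging.** Let $H=\ell^{-1}\sum_{k=0}^{\ell-1}h_k$. Then
$$f(w)+H(w^+)-H(w^-)=\frac1\ell\sum_{k=1}^\ell\xi_k(w)+\frac1\ell h_\ell(w^-).$$
The two terms on the right are orthogonal. By convexity, the mean square is at most
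$$\ell^{-1}\sum_k\|\xi_k\|_Q^2+\ell^{-2}\,\mathbb E_q\|h_\ell(w^-)\|^2 ,$$
and (5) completes the proof. $\square$

*Proof of Theorem 5.1.* Apply Lemma A.2 to $f=\Gamma g-g(0)$ and define
$$\Gamma_\ell g(w)=\Gamma g(w)+H(w^+)-H(w^-).$$
This operator is linear and preserves logits, and $\Gamma_1=\Gamma$. The two lemmas and the triangle inequality give
$$\|\Gamma_\ell g\|_Q\le\|F_g(\text{blank})\|+\frac\Lambda{\sqrt\ell}\sum_I\Big(\mathbb E\|F_g(\operatorname{Tile}(Y^I))\|^2\Big)^{1/2}.$$
Since $\Lambda/\sqrt\ell\ge1$, Cauchy–Schwarz over the $2^d+1$ terms gives (1).

For (2), we may assume that its right side is finite. Every $g\in V$ then satisfies
$$\mathbb E_PF_g^2=\mathbb E_PF_{\Gamma_\ell g}^2\le\kappa^{\Gamma_\ell V}_{\rm patch}(P,Q)\,\|\Gamma_\ell g\|_Q^2,$$
and (1) applies. $\square$

*Proof of Corollary 5.2.* Put $g=\Pi(g^{\mathcal S}-g^{\mathcal T})$ and $g'=g^{\mathcal T}+\Gamma_bg$. On each image, the logits of $g'$ differ from the student's by a common shift. Equations (1) and (3) give $\|\Gamma_bg\|_Q^2\le\Delta$. Applying the definition of $\kappa_{\rm patch}$ to each coordinate gives $\mathbb E_P\|F_g\|^2\le\kappa_{\rm patch}\Delta$, and (3) finishes the proof. $\square$

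**Reading the bound.** An isolated window is diluted by a factor $\Lambda$ in the logits, which costs $\Lambda^2$ in squared error. A stitched strip places $b$ windows in the same cell. Their responses may cancel, but Lemma A.2 shows that any cancellation beyond that of orthogonal terms is explained by a local divergence.

## B. Constructive Lower Bound

We build a map whose values cancel along every pool image, although it is far from every local divergence. A large response then requires pieces of many different pool images, and only $O(b)$ of them fit in one place.

*Construction.* Put $c_i=\lceil a_i/3\rceil$, $n_i=a_i-c_i$ and $L=\sum_in_i\le db$. The *core* is $K=\prod_i\{0,\dots,c_i-1\}$. *Arm $i$* consists of the $2n_i$ sites
$$p\,e_i,\qquad p\in\{-n_i,\dots,-1\}\cup\{c_i,\dots,c_i+n_i-1\}.$$
The set of *offsets* is $U=\prod_i\{1,\dots,n_i-1\}$. Since $a_i\ge3$, we have $n_i-1\ge a_i/4$. Hence
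$$|K|\ge A/3^d,\qquad 12^{-d}\le|U|/\Lambda\le1/3. \tag{6}$$

For $u\in U$, the box $R-u$ contains the core. On arm $i$ it contains the nearest $u_i$ sites on the negative side and the nearest $n_i-u_i$ on the positive side. We call these $L$ arm sites *visible at $u$*. Each first or last face of $R-u$ contains a visible site, and the site $-e_1$ is visible at every offset.

Set
$$\sigma=j\Lambda,\qquad s=\sigma^{10},\qquad T=s^L/\sigma^5 .$$
Reserve a different nonblank symbol for each core site, and $s$ further nonblank symbols for the arms. Draw $T$ independent *templates* $X_1,\dots,X_T$. Each has the reserved symbols on its core, independent uniform arm symbols on its arms, and blanks elsewhere. Let $\omega_{t,u}$ be the window of $X_t$ on $R-u$.

Suppose that the core occurs at position $z$ in an image $x$. Template $t$ *matches at $(z,u)$* if $x$ agrees with its translate on the sites visible at $u$. Let $k(x,z)$ count the templates that match at $z$ for some offset, and set
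$$\bar k(x)=\frac{|K|}N\sum_zk(x,z).$$
Distinct occurrences of the core are disjoint, so there are at most $N/|K|$ of them.

Let $Q_{\rm all}$ draw $t$ and $u$ uniformly and return $\operatorname{Tile}(X_t)$ or $\operatorname{Tile}(\omega_{t,u})$ with equal probability. Call $t$ *good* if no other template agrees with it on all visible sites at any one offset. Let $T'$ be the number of good templates. The pool $Q$ is defined like $Q_{\rm all}$, with $t$ uniform among the good templates.

**Lemma B.1 (few simultaneous matches).** *The templates can be chosen so that $T'\ge T/2$, every image satisfies $\bar k(x)\le5L$, and $\mathbb E_{\mathcal A(Q)}\bar k\le24$.*

*Proof.* We exclude three events, each of probability at most $1/4$.

**Step 1: collisions.** A template fails to be good with probability at most $T|U|s^{-L}=|U|/\sigma^5\le1/(8j)$. By Markov's inequality, $T'\ge(1-\frac1{2j})T$ except with probability at most $1/4$.

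**Step 2: arbitrary images.** Fix an assignment of arm symbols to the $2L$ arm sites. Each template independently matches it at some offset with probability at most $|U|s^{-L}$. The probability that some assignment has at least $5L$ matching templates is therefore at most
$$s^{2L}\big(T|U|s^{-L}\big)^{5L}=(|U|/\sigma)^{5L}\le1/4 .$$
Replacing any other symbol on an arm by an arm symbol cannot destroy a match. Outside this event, $k(x,z)\le5L$ for all $x$ and $z$.

**Step 3: the augmentation.** Generate $x\sim\mathcal A(Q_{\rm all})$. Condition on the $j$ draws, their templates, and the randomness of $\mathcal A$. This fixes $x$ and leaves the unsampled templates independent and uniform. At each core, their expected number of matches is at most $T|U|s^{-L}\le1$.

Two templates matching at the same core must agree at $-e_1$. Two distinct sampled templates agree there with total probability at most $j^2/s$. In that event the sampled templates contribute at most $j$ matches per core, and otherwise at most one. The overall expectation of $\bar k(x)$ is thus at most $2+j^3/s\le3$. By Markov's inequality, $\mathbb E_{\mathcal A(Q_{\rm all})}\bar k\le12$ except with probability at most $1/4$ over the templates.

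Choose templates avoiding all three events. All $j$ sampled indices are good with probability at least $(1-\frac1{2j})^j\ge\frac12$. Conditioning on this gives $\mathbb E_{\mathcal A(Q)}\bar k\le24$. $\square$

*Proof of Theorem 5.3.* Fix such templates. Let $\Omega$ consist of the $m=|U|T'$ windows $\omega_{t,u}$ with $t$ good. They are distinct, since a window determines $u$ through its core and then $t$ through its arms.

**Step 1: a map with small logits everywhere.** Let $J_{t,u}$ be distinct standard basis vectors, indexed by good $t$ and $u\in\prod_i\{0,\dots,n_i-1\}$. For $\omega=\omega_{t,u}$, define the mixed difference
$$\gamma_\omega=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{|I|}J_{t,u-\mathbf 1_I}.$$
The matrix with rows $\gamma_\omega$ is a signed sum of $2^d$ coordinate selections, each of norm one. Thus, for every vector $y$,
$$\|\gamma_\omega\|^2=2^d,\qquad\sum_{\omega\in\Omega}\langle\gamma_\omega,y\rangle^2\le4^d\|y\|^2. \tag{7}$$
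Define $g(w)$ as the sum of $\gamma_\omega$ over those $\omega\in\Omega$ that agree with $w$ at every nonblank site of $\omega$.

Fix a core occurrence $z$ in any image, and a good template $t$. Agreement on arm $i$ depends only on $u_i$. Agreement on its negative side bounds $u_i$ from above, and agreement on its positive side bounds $u_i$ from below. The matching offsets therefore form a box.

If this box is nonempty, the sum of $\gamma_{\omega_{t,u}}$ over it telescopes to $2^d$ distinct signed basis vectors. Different templates use different basis vectors. The total contribution of $z$ to $NF_g(x)$ thus has squared norm at most $2^dk(x,z)$. Cauchy–Schwarz over the core occurrences and (6) give
$$\|F_g(x)\|^2\le\frac{2^d}{|K|^2}\,\bar k(x)\le\frac{18^d}{A^2}\,\bar k(x). \tag{8}$$

**Step 2: test images.** For $\omega=\omega_{t,u}\in\Omega$, let $x_\omega=\operatorname{Tile}(\omega)$, and let $\nu_\omega$ be its window law. At any offset other than $u$, some visible site is blank. At offset $u$, only template $t$ matches. Hence
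$$F_g(x_\omega)=\gamma_\omega/\Lambda. \tag{9}$$

One of the $\Lambda$ windows in a cell of $x_\omega$ is $\omega$. Call the others *fragments*. A fragment meets at most one copy of $\omega$ and misses a first or last face of that copy, so it contains at most $L-1$ arm symbols. It is determined by $u$, its position in the cell, and those symbols. The number $m'$ of distinct fragments, over all $\omega$, therefore satisfies
$$m'\le|U|\Lambda s^{L-1}=|U|\Lambda T/\sigma^5\le2m/\Lambda^4. \tag{10}$$

The two halves of $Q$ give
$$q(\omega)\ge\frac1{2T'\Lambda},\qquad q(w)\ge\frac12\,\mathbb E_\omega\nu_\omega(w), \tag{11}$$
where $\mathbb E_\omega$ is the uniform average over $\Omega$.

Put $\kappa_\omega=\kappa_{\rm patch}(\delta_{x_\omega},Q)$. Cauchy–Schwarz gives $\kappa_\omega\le\sum_w\nu_\omega(w)^2/q(w)$, summed over the support of $\nu_\omega$. The term $w=\omega$ is at most $2T'/\Lambda$. Since $\nu_\omega^2\le\nu_\omega$, each fragment contributes at most $2$ on average over $\omega$. By (6) and (10),
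$$\mathbb E_\omega\kappa_\omega\le2T'/\Lambda+2m'\le3T'/\Lambda. \tag{12}$$

**Step 3: parts 1 and 2.** Let $Q'$ be a law with $\mathbb E_{Q'}\|F_g\|^2\le\varepsilon^2$, where $\varepsilon>0$. Consider the scalar maps $g_\omega=\langle\gamma_\omega,g\rangle$. By (7),
$$\mathbb E_\omega\mathbb E_{Q'}F_{g_\omega}^2\le4^d\varepsilon^2/m .$$
Divide this inequality and (12) by their right sides and add them. It follows that some $\omega$ satisfies both
$$\kappa_\omega\le6T'/\Lambda,\qquad\mathbb E_{Q'}F_{g_\omega}^2\le2\cdot4^d\varepsilon^2/m .$$

Set $\eta=\Lambda/(6T')\le1$ and $P=(1-\eta)Q+\eta\,\delta_{x_\omega}$. Jensen's inequality gives $\kappa_{\rm patch}(Q,Q)\le1$, so
$$\kappa_{\rm patch}(P,Q)\le1+\eta\kappa_\omega\le2 .$$
By (9), $F_{g_\omega}(x_\omega)=2^d/\Lambda$. Testing with $g_\omega$ gives
$$\kappa_{\rm pool}(P,Q')\ge\eta\,\frac{4^d}{\Lambda^2}\cdot\frac m{2\cdot4^d\varepsilon^2}=\frac{|U|}{12\Lambda\varepsilon^2}\ge\frac1{12^{d+1}\varepsilon^2}.$$
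By (8) and Lemma B.1, we may take $\varepsilon^2=5d\,18^db/A^2$ for every $Q'$, and $\varepsilon^2=24\cdot18^d/A^2$ for $Q'=\mathcal A(Q)$. This proves parts 1 and 2.

**Step 4: part 3.** Suppose that $F_{g'}=F_g$. By (9),
$$\gamma_\omega-g'(\omega)=\Lambda\sum_{w\text{ a fragment}}\nu_\omega(w)\,g'(w).$$
All these differences lie in one subspace of dimension at most $m'$. By (7), the squared norms of the projections of the $\gamma_\omega$ onto this subspace sum to at most $4^dm'$. Projecting onto its orthogonal complement gives
$$\sum_\omega\|g'(\omega)\|^2\ge2^dm-4^dm'\ge m,$$
where we used (10) and $\Lambda\ge9^d$. By (6) and (11),
$$\|g'\|_Q^2\ge\frac{|U|}{2\Lambda}\ge\frac1{2\cdot12^d}.$$
Finally, (8), (9) and Lemma B.1 give $0<\max_x\|F_g(x)\|^2\le5d\,18^db/A^2$. All three parts hold with $\beta_d=(288\,d\cdot216^d)^{-1}$. $\square$

**Reading the construction.** Patch supervision observes order $A$ separate responses around each core. After pooling, one template leaves only the $2^d$ corners of a box. A fixed augmentation presents $O(1)$ templates per core on average. An arbitrary image can present only $O(b)$, because the arms hold only $O(b)$ symbols. These two counts produce the two columns of Table 1.

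## C. Extended Discussions and Limitations

**On the architecture.** The results require translation-equivariant features and a receptive field at most a third of each image side. They do not cover global attention, position embeddings or zero padding.

**On restricted students.** The map $g'$ in Corollary 5.2 has receptive field $R$, but it may need a wider network than the student. If $\Gamma_\ell V\subseteq V$, then (2) holds with $V$ on both sides. For $\ell=1$ this includes polynomials of bounded degree in the pixel values, with zero as the blank, since $\Gamma$ only translates monomials.

**On small pools.** The unrestricted $\kappa_{\rm patch}$ is finite only when the pool covers the real windows. If no overlap repeats in a pool, stitching just follows its images, and $H$ can memorize them. The gain from quilting is therefore most meaningful for a generator's full law or a pool with repeated overlaps. The operator $\Gamma_1$ is independent of the pool and has no such issue.

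**On the worst case.** We compare population second moments and make no claim about sample complexity, optimization or benchmark accuracy. The constants are not optimized, and the hard maps are large lookup tables. Parts 1 and 2 of Theorem 5.3 use scalar maps and so apply to two classes. Part 3 uses many classes. We leave open the optimal order for a generator that knows both networks when the number of classes is fixed.
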